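\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\F}{\mathscr F}

\begin{document}
\title[Robbins-Monro conditions under persistent exploration]
{A short proof of the Robbins-Monro conditions under persistent exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rokhlin (2018) proved that a monotone learning rate, built from a local and a
global clock, satisfies the Robbins-Monro conditions at each state-action pair
of a persistently explored communicating Markov decision process, provided that
it satisfies them when the two clocks coincide. We derive this theorem, under
the same assumptions, from a one-step inequality between expected weighted
numbers of visits. The proof needs no multi-step estimates, no martingale
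theory and no Borel-Cantelli lemma.
\end{abstract}

\subjclass[2010]{93E35, 62L20}
\keywords{Robbins-Monro conditions, $Q$-learning, global clock, persistent
exploration, occupation measure}

\maketitle

\section{Description of the problem}
\label{sec:1}
A reinforcement learning algorithm looks for an optimal control of a Markov
decision process (MDP) by observing a trajectory $(x_t,a_t)$ of states and
actions. In $Q$-learning, only the estimate attached to the current pair is
corrected at time $t$. If $\alpha_t$ is the learning rate, then a given pair
$(x,a)$ receives the steps
$$\gamma_t=\alpha_t I_t(x,a),\qquad I_t(x,a)=I_{\{x_t=x,\,a_t=a\}}.$$
Convergence theorems ask for the Robbins-Monro conditions
$\sum\gamma_t=\infty$, $\sum\gamma_t^2<\infty$ at every pair.

These conditions are easy to arrange when every pair recurs and $\alpha_t$ is
read from a local clock, which counts the visits to the current pair. When
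$\alpha_t$ involves the global clock $t$, recurrence is not enough: the visits
may come so late that their steps have a finite sum. A conjecture of Bradtke
\cite{bradtke1994}, in the form discussed in \cite{rokhlin2018}, says that
$(\gamma_t)$ nevertheless inherits the Robbins-Monro conditions from a
deterministic sequence $(\alpha_t)$.

Rokhlin \cite[Theorem 2]{rokhlin2018} proved this for monotone rates, which may
depend on both clocks, assuming that the MDP is communicating and the
exploration is persistent. His proof uses a characterization of communicating
MDPs from \cite{filar1988} to obtain a strictly positive sum of powers of an
auxiliary transition matrix. It then compares the controlled process with this
matrix over several steps, cuts time into blocks, and applies the conditional
Borel-Cantelli lemma to the block sums. We know of no other proof in this
generality. A monotone global clock also appears in
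\cite[Theorem 19]{vidyasagar2023}, but for a batch algorithm and with an
irreducible transition matrix for each action.

In this note all these steps are replaced by the elementary inequality
(\ref{3.2}), applied to weights that are switched off once the pair under study
has received a prescribed total step. Only the tower property and the monotone
convergence theorem are used.

The ingredients have familiar sources. Passing a property along possible
transitions is how Singh, Jaakkola, Littman and Szepesv\'ari
\cite[Appendix B]{singh2000} obtain infinitely many visits to each pair.
Inequality (\ref{3.2}) is a one-sided version, with random weights, of the
balance equations for state-action frequencies (see, e.g., \cite{altman1991}).
Stopping an increasing process at a fixed level is the classical device behind
the conditional Borel-Cantelli lemma (see \cite[Chapter 12]{williams1991}).
The easy bound on $\sum\gamma_t^2$ is Rokhlin's.

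\section{The decision process and $Q$-learning}
\label{sec:2}
The state space $X$ and the action space $A$ are finite, and
$\F_t=\sigma(x_0,a_0,\dots,x_t,a_t)$, with $\F_{-1}$ trivial. Fix an initial
state, a transition kernel $q$ and a learning strategy $(\pi_t)$, which may
depend on the whole history. The law $\Prob$ of the trajectory satisfies
\begin{equation}\label{2.1}
\Prob(x_{t+1}=y|\F_t)=q(y|x_t,a_t),\qquad
\Prob(a_t=a|\F_{t-1},x_t)=\pi_t(a).
\end{equation}
The exploration is \emph{persistent} if there is a constant $c>0$ such that
$\pi_t(a)\ge c$ for all $t$ and $a$. The $\varepsilon$-greedy strategy is an
example.

For a reward $r(x,a,y)$ and a discount factor $\beta\in[0,1)$, let $Q$ be the
solution of
$$Q(x,a)=\sum_{y}q(y|x,a)\bigl(r(x,a,y)+\beta\max_b Q(y,b)\bigr).$$
The algorithm of Watkins \cite{watkins1989} starts from any $Q_0$ and sets
$$Q_{t+1}(x,a)=Q_t(x,a)+\alpha_tI_t(x,a)
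\bigl(r(x,a,x_{t+1})+\beta\max_b Q_t(x_{t+1},b)-Q_t(x,a)\bigr).$$
The following result of \cite{jaakkola1994,tsitsiklis1994} motivates the
problem. It is not used in the proofs.

\begin{theorem}\label{th:1}
Let $\alpha_t\in[0,1]$ be $\F_t$-measurable. If
\begin{equation}\label{2.2}
\sum_{t=0}^\infty\alpha_tI_t(x,a)=\infty,\qquad
\sum_{t=0}^\infty\alpha_t^2I_t(x,a)<\infty\qquad\text{a.s.}
\end{equation}
for every $(x,a)\in X\times A$, then $Q_t\to Q$ a.s.
\end{theorem}

As in \cite{rokhlin2018}, the local clock used below is
$N_t(x)=\sum_{k=0}^tI_{\{x_k=x\}}$. Note that $N_t(x)\le t+1$.

\section{Robbins-Monro conditions under persistent exploration}
\label{sec:3}
The MDP is \emph{communicating} if each state can be reached from each state,
with positive probability, under a suitable stationary deterministic strategy.
Draw an arrow $(x,a)\to(y,b)$, for every $b\in A$, whenever $q(y|x,a)>0$. In a
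communicating MDP a chain of arrows leads from any pair $(x,a)$ to any pair
$(y,b)$: move to a state $x'$ with $q(x'|x,a)>0$, follow a possible route from
$x'$ to $y$, and choose $b$ on arrival.

\begin{lemma}\label{lem:1}
Let the MDP be communicating and the exploration persistent. Let
$v_0\ge v_1\ge\dots\ge0$ be an $(\F_t)$-adapted sequence with $\E v_0<\infty$.
If
$$m(x,a)=\E\sum_{t=0}^\infty v_tI_t(x,a)$$
is finite for one pair, then it is finite for all pairs.
\end{lemma}

\begin{proof}
Let $(x,a)\to(y,b)$. By (\ref{2.1}),
\begin{equation}\label{3.1}
\E(I_{t+1}(y,b)|\F_t)=\E(I_{\{x_{t+1}=y\}}\pi_{t+1}(b)|\F_t)
\ge c\,q(y|x,a)I_t(x,a).
\end{equation}
Multiply by $v_t$, take expectations and sum over $t$:
\begin{equation}\label{3.2}
c\,q(y|x,a)\,m(x,a)\le\E\sum_{t=0}^\infty v_tI_{t+1}(y,b)\le m(y,b)+\E v_0.
\end{equation}
The last step holds because
$v_tI_{t+1}(y,b)\le v_{t+1}I_{t+1}(y,b)+(v_t-v_{t+1})$ and the differences
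telescope. Hence finiteness of $m$ passes backwards along every arrow, and so
from any pair to any other.
\end{proof}

Consider a function $\varphi:\mathbb Z_+\times\mathbb Z_+\to(0,\infty)$, where
$\mathbb Z_+=\{0,1,\dots\}$, such that
\begin{itemize}
\item[(i)] $\varphi$ is non-decreasing in each argument;
\item[(ii)] $\sum_{t\ge1}1/\varphi(t,t)=\infty$ and
$\sum_{t\ge1}1/\varphi^2(t,t)<\infty$.
\end{itemize}
If $\varphi$ is given only for positive arguments, extend it by reading a zero
argument as $1$. This preserves (i) and (ii). The next statement is
\cite[Theorem 2]{rokhlin2018}. (The rate is printed there as $\varphi$, while
the proof there treats $1/\varphi$, as intended.)

\begin{theorem}\label{th:2}
Let the MDP be communicating and the exploration persistent. Under {\rm(i)} and
{\rm(ii)}, the learning rate $\alpha_t=1/\varphi(t,N_t(x_t))$ satisfies
{\rm(\ref{2.2})} for every pair $(x,a)$.
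\end{theorem}

\begin{proof}
Fix $(x,a)$ and put $\gamma_t=\alpha_tI_t(x,a)$.

(a) For a positive integer $K$ let
\begin{equation}\label{3.3}
v_t=\frac{I_{\{\gamma_0+\dots+\gamma_t\le K\}}}{\varphi(t+1,t+1)}.
\end{equation}
This sequence is adapted, non-increasing and bounded by $1/\varphi(1,1)$. Since
$1/\varphi(t+1,t+1)\le\alpha_t$ by (i), we have
$$m(x,a)\le\E\sum_{t=0}^\infty\gamma_tI_{\{\gamma_0+\dots+\gamma_t\le K\}}
\le K.$$
By Lemma \ref{lem:1}, $\E\sum_tv_t=\sum_{y,b}m(y,b)<\infty$. But on the event
$\{\sum_t\gamma_t\le K\}$ all indicators in (\ref{3.3}) equal $1$, so that
$\sum_tv_t=\infty$ by (ii). This event is therefore null for every $K$, that
is, $\sum_t\gamma_t=\infty$ a.s.

(b) If the $j$-th visit to $x$ occurs at time $t$, then $t\ge j-1$ and
$\alpha_t=1/\varphi(t,j)\le1/\varphi(j-1,j-1)$. Thus
$\sum_t\gamma_t^2\le\sum_{j\ge0}1/\varphi^2(j,j)<\infty$.
\end{proof}

An admissible example is $\varphi(t,j)=(1+t)^\lambda(1+j)^\mu$ with
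$\lambda,\mu\ge0$ and $1/2<\lambda+\mu\le1$. Functions of $t$ alone give the
monotone case of Bradtke's conjecture. The proof is unchanged if the local
clock counts visits to pairs instead of states.

We close with a remark on decaying exploration, which is raised as a question
at the end of \cite{rokhlin2018} (see \cite{singh2026} for convergence results
in this regime, based on concentration bounds). Suppose only that
$\pi_t(a)\ge c_t$ for a deterministic non-increasing sequence $c_t\in(0,1]$,
and put $d=|X|$. Then Theorem \ref{th:2} remains true if, in addition,
\begin{equation}\label{3.4}
\sum_{t=0}^\infty\frac{c_t^{\,d}}{\varphi(t,t)}=\infty.
\end{equation}
To see this, keep the weights (\ref{3.3}) and put
$m_k(x,a)=\E\sum_tc_{t+k}^{\,k}v_tI_t(x,a)$, so that $m=m_0\ge m_1\ge\cdots$.
For each $k\ge0$, inequality (\ref{3.1}) holds with $c_{t+k+1}$ in place of
$c$. Multiplying it by $c_{t+k+1}^{\,k}v_t$ and telescoping as before, we get
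$$q(y|x,a)\,m_{k+1}(x,a)\le m_k(y,b)+\E v_0\qquad
\text{whenever }(x,a)\to(y,b).$$
At the pair fixed in (\ref{3.3}) we still have $m_0\le K$. Every pair leads to
this one by at most $d$ arrows, since the route from $x'$ to $y$ described
above need not repeat a state. Hence $m_d$ is finite at all pairs, and
$\sum_tc_{t+d}^{\,d}v_t<\infty$ a.s. On $\{\sum_t\gamma_t\le K\}$ this sum is
at least $\sum_tc_{t+d}^{\,d}/\varphi(t+d,t+d)=\infty$, so the event is again
null. Part (b) does not involve the strategy.

When $\varphi$ depends on $t$ alone and $c_0\le1/2$, condition (\ref{3.4})
cannot be weakened over the class of communicating MDPs with $d$ states. Take
$X=\{1,\dots,d\}$, $A=\{0,1\}$ and $x_0=1$. Let action $1$ send $x$ to
$\min\{x+1,d\}$, let action $0$ send $x$ to $1$, and put $\pi_t(1)=c_t$. A visit
to the pair $(d,1)$ at time $t$ requires $s=t-d+1\ge0$ and
$a_s=\dots=a_t=1$, which has probability at most $c_s^{\,d}$. For this pair,
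therefore, $\E\sum_t\gamma_t\le\sum_sc_s^{\,d}/\varphi(s,s)$, and the first
condition in (\ref{2.2}) fails whenever (\ref{3.4}) does.

\begin{thebibliography}{99}

\bibitem{altman1991}
E.~Altman and A.~Shwartz, Markov decision problems and state-action
frequencies, \emph{SIAM J. Control Optim.} \textbf{29} (1991), 786--809.

\bibitem{bradtke1994}
S.~J. Bradtke, \emph{Incremental dynamic programming for on-line adaptive
optimal control}, PhD thesis, University of Massachusetts, Amherst, 1994.

\bibitem{filar1988}
J.~A. Filar and T.~A. Schultz, Communicating MDPs: equivalence and LP
properties, \emph{Oper. Res. Lett.} \textbf{7} (1988), 303--307.

\bibitem{jaakkola1994}
T.~Jaakkola, M.~I. Jordan and S.~P. Singh, On the convergence of stochastic
iterative dynamic programming algorithms, \emph{Neural Comput.} \textbf{6}
(1994), 1185--1201.

\bibitem{rokhlin2018}
D.~B. Rokhlin, Robbins-Monro conditions for persistent exploration learning
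strategies, arXiv:1808.00245, 2018.

\bibitem{singh2026}
R.~Singh, S.~Chandak, E.~Moulines, V.~S. Borkar and N.~Bambos, Regret and
sample complexity of online Q-learning via concentration of stochastic
approximation with time-inhomogeneous Markov chains, arXiv:2602.16274, 2026.

\bibitem{singh2000}
S.~Singh, T.~Jaakkola, M.~L. Littman and C.~Szepesv\'ari, Convergence results
for single-step on-policy reinforcement-learning algorithms,
\emph{Mach. Learn.} \textbf{38} (2000), 287--308.

\bibitem{tsitsiklis1994}
J.~N. Tsitsiklis, Asynchronous stochastic approximation and Q-learning,
\emph{Mach. Learn.} \textbf{16} (1994), 185--202.

\bibitem{vidyasagar2023}
M.~Vidyasagar, A tutorial introduction to reinforcement learning,
arXiv:2304.00803, 2023.

\bibitem{watkins1989}
C.~J. C.~H. Watkins, \emph{Learning from delayed rewards}, PhD thesis,
University of Cambridge, 1989.

\bibitem{williams1991}
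D.~Williams, \emph{Probability with martingales}, Cambridge University Press,
1991.

\end{thebibliography}

\end{document}
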